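# Counterexamples to Widder's uniqueness theorem under degenerate $G$-expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniqueness classes for the HJB equation under a degenerate $G$-expectation that has a non-degenerate coordinate. We construct such a $G$ in dimension four for which Widder's theorem fails. Its $G$-heat equation has nonzero nonnegative continuous viscosity solutions with zero data, under every growth bound that violates Täcklind's condition. With a bounded Lipschitz controlled drift, the same happens in dimension three. In both examples the admissible covariance matrices have corank at most two and include the identity. Corank two is optimal: suppose that all these matrices have corank at most one, that one of them is invertible, and that the coefficients of the state equation and the inverse of its diffusion coefficient are bounded. Then the value function is the only solution satisfying a Täcklind bound from below.

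**Key words.** $G$-expectation, Hamilton–Jacobi–Bellman equation, Widder's theorem, Täcklind class, viscosity solution

**AMS subject classifications.** 93E20, 35K65, 35A02, 35D40

## 1 Introduction

Peng's $G$-expectation [14] describes a $d$-dimensional noise $B$ whose covariance is only known to lie in a set $\Sigma$ of nonnegative matrices. Control problems driven by this noise lead to fully nonlinear Hamilton–Jacobi–Bellman (HJB) equations. Such an equation identifies the value function only within a class where its solution is unique.

Hu and Ji [7] obtained the dynamic programming principle and the HJB equation for non-degenerate $G$. For non-recursive costs, Li [12] extended both to degenerate $G$, assuming only that one coordinate of $B$ is non-degenerate (Assumption (H3) below). The last theorem of [12] identifies the value function $V$ as the unique viscosity solution. No growth class is specified there. The proof appeals to [1], where solutions grow at most like $\exp(A\log^2|x|)$. Some restriction is needed even for the heat equation, and we ask how far the class can be enlarged.

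For the heat equation there are two classical answers. Täcklind [15] showed that the bound $|W|\le C\exp(|x|q(|x|))$, with $q$ nondecreasing, gives uniqueness exactly when
$$\int_1^\infty\frac{dr}{q(r)}=\infty. \tag{1.1}$$
Widder [16] showed that nonnegative solutions need no upper bound at all. This is the natural statement in control, where costs are often nonnegative. It extends to uniformly parabolic equations through the Harnack inequality [11], and to several classes of degenerate linear equations [5, 10]. See [8] for manifolds and domains. For the $G$-heat equation, Lin [13] proved a uniqueness theorem of Tychonoff type.

In this paper we show that Widder's theorem does not extend to the setting of [12], and we find how much degeneracy it tolerates. We assume that the coefficients of the state equation and the inverse of its diffusion coefficient are bounded, so that all degeneracy comes from $G$.

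* There is a $G$ satisfying (H3) in dimension four such that, whenever (1.1) fails, the $G$-heat equation with zero data has a solution $W\not\equiv0$ with $0\le W\le C\exp(|x|q(|x|))$. Thus positivity does not enlarge Täcklind's class at all. The $L^p$ norms of $W$ on balls grow only polynomially for every finite $p$ (Theorem 4.4).
* With a controlled drift, uniqueness of nonnegative solutions fails under the same growth bounds in dimension three (Theorem 4.5).
* If (H3) holds, $\Sigma$ contains an invertible matrix, and all its elements have corank at most one, then $V$ is the only solution with a lower bound of Täcklind type (Theorem 5.4).

The examples have corank two. Hence corank two and dimension three are the exact thresholds for this class of HJB equations. We know of no earlier counterexample to Widder's theorem for a $G$-heat equation.

In the four-dimensional example, $B$ is a conformal martingale in $\mathbb C^2$. It can move along the graph of a holomorphic function $F$ as long as $|F'|\le1$, but it cannot reach the graph from outside. We choose $F$ so that this motion is confined to a horn of finite area. Such a horn carries a positive temperature with zero initial and boundary values, which we turn into a solution on the whole space.

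Non-uniqueness on thin domains is a known phenomenon; see [8] and its references. The link between control and plurisubharmonic functions goes back to Gaveau [6]. The uniqueness proof uses the Ishii–Lions method [9], which is applied to other degenerate operators in [4]; see also the estimates in [17]. It also uses the point selection argument familiar from proofs of the Harnack inequality.

Section 2 collects the results we quote. Section 3 formulates the problem and records the two-sided comparison principle. The counterexamples are in Section 4 and the uniqueness theorem is in Section 5.

## 2 Preliminaries

Let $d\ge2$ and let $\mathbb S_d$ be the space of symmetric $d\times d$ matrices. Given a compact convex set $\Sigma\subset\mathbb S_d$ of nonnegative matrices, put
$$G(A)=\tfrac12\max_{\gamma\in\Sigma}\operatorname{tr}[A\gamma].$$
The *corank* of $\gamma$ is $\dim\ker\gamma$. We refer to [14] for the $G$-Brownian motion $B$, the conditional expectations $\hat{\mathbb E}_t$ and the space $M_G^2$.

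A *gauge* is a nondecreasing function $q:[0,\infty)\to[1,\infty)$, and we write $e_q(x)=\exp(|x|q(|x|))$. The gauge is *divergent* if (1.1) holds, or equivalently if $\sum_j2^j/q(2^j)=\infty$. Otherwise it is *convergent*. Positive constants $c,C$ may change between occurrences.

Viscosity solutions are understood in the usual local sense of [2], and solutions are continuous. We use three standard tools from [2]:

* comparison of semicontinuous sub- and supersolutions on bounded cylinders (Theorem 8.2, with Example 3.6);
* the lemmas of Perron's method (Lemmas 4.2 and 4.4);
* the parabolic theorem on sums (Theorem 8.3).

We also need two classical theorems.

**Theorem 2.1** (Cranston and McConnell [3]). *Let $\mathcal D\subset\mathbb C$ be open with finite area, and let $\varphi>0$ be harmonic in $\mathcal D$. Let $Z$ be planar Brownian motion and $\tau$ its exit time from $\mathcal D$. Then, for $z\in\mathcal D$,*
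$$\int_0^\infty E_z[\varphi(Z_t);\,t<\tau]\,dt\le C\operatorname{area}(\mathcal D)\,\varphi(z).$$

**Theorem 2.2** (Täcklind [15]). *If $q$ is convergent, there are $T_0>0$ and a smooth solution $Y\not\equiv0$ of $Y_t=\frac12Y_{rr}$ on $(-\infty,T_0)\times\mathbb R$ such that $Y=0$ for $t\le0$ and $|Y|\le Ce_q$.*

## 3 Formulation of the uniqueness problem

Let $U\subset\mathbb R^m$ be nonempty and compact. For a $U$-valued control $v\in M_G^2(t,T;\mathbb R^m)$, the state $X\in\mathbb R^d$ solves
$$dX_s=b(s,X_s,v_s)\,ds+h_{ij}(s,X_s,v_s)\,d\langle B^i,B^j\rangle_s+\sigma(s,X_s,v_s)\,dB_s,\qquad X_t=x,$$
with summation over repeated indices. The value function is
$$V(t,x)=\operatorname*{ess\,inf}_v\hat{\mathbb E}_t\Big[\Phi(X_T)+\int_t^Tf(s,X_s,v_s)\,ds+\int_t^Tg_{ij}(s,X_s,v_s)\,d\langle B^i,B^j\rangle_s\Big].$$
The first three assumptions below are those of [12].

**(H1)** The functions $b,h_{ij},\sigma$ are $L$-Lipschitz in $(x,v)$. The increments of $f,g_{ij},\Phi$ between $(x,v)$ and $(x',v')$ are bounded by $L[(1+|x|+|x'|)|x-x'|+|v-v'|]$.

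**(H2)** All coefficients are continuous in time, $h_{ij}=h_{ji}$ and $g_{ij}=g_{ji}$.

**(H3)** For some index $i$, $\min_{\gamma\in\Sigma}\gamma_{ii}>0$.

**(H4)** The matrix $\sigma$ is invertible, and $b,h_{ij},\sigma,\sigma^{-1}$ are bounded.

The HJB equation is
$$\partial_tW+\inf_{v\in U}H(t,x,\nabla W,\nabla^2W,v)=0,\qquad W(T,\cdot)=\Phi, \tag{3.1}$$
where
$$H(t,x,p,A,v)=G\big(\sigma^TA\sigma+2(\langle p,h_{ij}\rangle+g_{ij})_{i,j}\big)+\langle p,b\rangle+f.$$

**Theorem 3.1** (Li [12]). *Under (H1)–(H3), $V$ is deterministic and continuous, satisfies $|V|\le C(1+|x|^2)$, and is a viscosity solution of (3.1).*

The definition in [12] uses test functions that have Lipschitz derivatives and touch globally. For functions of quadratic growth it is equivalent to the local definition, by a cutoff argument. In general it is weaker, so our examples are also solutions in the sense of [12].

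In all proofs we reverse time. The function $u(t,x)=W(T-t,x)$ solves
$$\partial_tu=\mathcal H(t,x,\nabla u,\nabla^2u),\qquad \mathcal H(t,x,p,A)=\inf_{v\in U}H(T-t,x,p,A,v), \tag{3.2}$$
with initial value $\Phi$. Under (H4),
$$|\mathcal H(t,x,p,A)-\mathcal H(t,x,p',A')|\le C_0(|p-p'|+|A-A'|). \tag{3.3}$$
The classical iteration for Täcklind's class now applies for every $G$.

**Lemma 3.2.** *Assume (H1), (H2) and (H4). Let $u_1$ and $-u_2$ be upper semicontinuous on $[0,T)\times\mathbb R^d$, where $u_1$ is a subsolution and $u_2$ a supersolution of (3.2). If $u_1\le u_2$ at $t=0$ and $u_1-u_2\le Ce_q$ for a divergent gauge $q$, then $u_1\le u_2$.*

**Proof.** Let $m(t,R)$ be the supremum of $(u_1-u_2)^+$ over $[0,t]\times[-R,R]^d$. For $R\ge1$ put
$$q_R=2\sqrt d\,q(2\sqrt dR),\qquad \lambda=2+2q_R,\qquad \tau_R=\frac R{4C_0\lambda}.$$
Fix $s\ge0$ and let
$$\chi(t,x)=e^{-2\lambda R+2C_0\lambda^2(t-s)}\sum_i2\cosh(\lambda x_i).$$
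By (3.3), $u_2+m(s,2R)+Ce^{Rq_R}\chi$ is a supersolution. It dominates $u_1$ on the parabolic boundary of $[s,T)\times[-2R,2R]^d$, hence also inside.

On $[s,s+\tau_R]\times[-R,R]^d$ we have $\chi\le2d\,e^{-\lambda R/2}$. Therefore
$$m(t,R)\le m((t-\tau_R)^+,2R)+Ce^{-R}.$$
Since $\sum_j\tau_{2^jR}=\infty$, iteration reaches time zero after finitely many steps. This gives $m(t,R)\le C\sum_{j\ge0}e^{-2^jR}$. Let $R\to\infty$. $\square$

## 4 Non-uniqueness above the value function

Identify $\mathbb R^4$ with $\mathbb C^2$, with coordinates $(z,w)$. For $\theta\in\mathbb C$, let $R_\theta$ be the real $2\times2$ matrix of multiplication by $\theta$. Put
$$\gamma_\theta=\begin{pmatrix}I_2&R_\theta^T\\R_\theta&|\theta|^2I_2\end{pmatrix},\qquad \Sigma_4=\operatorname{conv}\{\gamma_\theta:|\theta|\le1\}.$$
For fixed $\theta$, write $\partial$ and $\bar\partial$ for the complex derivatives at $\zeta=0$ along the line $\zeta\mapsto(z+\zeta,w+\theta\zeta)$. The generator $G_4$ of $\Sigma_4$ satisfies
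$$G_4(\nabla^2\psi)=\max_{|\theta|\le1}L_\theta\psi,\qquad L_\theta=2\partial\bar\partial.$$

Let $\Sigma_3$ be obtained by deleting the second row and column of each matrix in $\Sigma_4$, and let $G_3$ be its generator. Thus $G_3$ is the action of $G_4$ on functions of $(\operatorname{Re}z,w)\in\mathbb R^3$.

Both sets satisfy (H3), because $\gamma_{11}=1$. Both contain the identity, because $\gamma_1+\gamma_{-1}=2I_4$. The upper left blocks show that all their elements have corank at most two.

The minimum of two solutions is usually not a subsolution. The next lemma gives a case where it is one.

**Lemma 4.1.** *Let $Y(t,z)$ solve $Y_t=\frac12\Delta Y$ on an open set $O\subset\mathbb R\times\mathbb C$. Let $F$ be holomorphic on the projection of $O$ to $\mathbb C$, and put $\ell=-\log|w-F(z)|^2$. If*
$$|F'|+|\partial_zY|\,e^{-Y/2}\le1\quad\text{on }O, \tag{4.1}$$
*then $\min\{Y,\ell\}$ is a subsolution of $\partial_tu=G_4(\nabla^2u)$ on $O\times\mathbb C$.*

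**Proof.** For every $\theta$, the operator $\partial_t-L_\theta$ annihilates $Y$, and it annihilates $\ell$ where $\ell$ is finite. So we need only consider a $C^2$ function $\psi$ touching $\min\{Y,\ell\}$ from above at a point where $Y=\ell$.

Near this point, $\mathcal M=\{Y=\ell\}$ is a smooth hypersurface of space-time, since $\nabla_w\ell\ne0$. The restriction of $\psi-Y$ to $\mathcal M$ has a local minimum there. By the Lagrange conditions, there is $\mu\in\mathbb R$ such that
$$J=\psi-(1-\mu)Y-\mu\ell$$
has zero space-time gradient at the point, and its Hessian is nonnegative on the tangent space of $\mathcal M$.

Take $\theta=F'-(w-F)\partial_zY$, evaluated at the point. Since $|w-F|=e^{-Y/2}$, condition (4.1) gives $|\theta|\le1$. Moreover
$$\partial\ell=-\frac{\theta-F'}{w-F}=\partial Y,$$
so the complex line of slope $\theta$ is tangent to $\mathcal M$. Hence $\partial_tJ=0\le L_\theta J$, which gives $\partial_t\psi\le L_\theta\psi\le G_4(\nabla^2\psi)$. $\square$

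For the rest of this section we work with (3.2) up to the time $T'=T+1$, extending $f$ and $g_{ij}$ constantly in time. Let $u_0$ be the time-reversed value function for this longer horizon. By Lemma 3.2, $u_0(t,x)=V(T-t,x)$ for $t\le T$. Let $\mathcal H_0$ denote $\mathcal H$ with $f=g_{ij}=0$.

**Lemma 4.2.** *Assume (H1)–(H4), and let $P(x)=K(1+|x|^2)^2$ with $K\ge1$. Suppose that $\underline u\ge0$ and $\overline u$ are continuous on $[0,T']\times\mathbb R^d$ and satisfy the following, with inequalities for derivatives in the viscosity sense:*

*(a) $\underline u(0,\cdot)=0$, and $\partial_t\underline u\le\mathcal H_0(t,x,\nabla\underline u,\nabla^2\underline u)$ on $\{\underline u>P\}$;*

*(b) $\partial_t\overline u\ge\mathcal H_0(t,x,\nabla\overline u,\nabla^2\overline u)-P$;*

*(c) $|\overline u-\underline u|\le P$.*

*Then (3.2) has a continuous solution $u\ge u_0$ on $[0,T')\times\mathbb R^d$ with $u(0,\cdot)=\Phi$ and $|u-\underline u|\le CP$.*

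**Proof.** Each of $|u_0|$, $|\mathcal H-\mathcal H_0|$, $|\nabla P|$ and $|\nabla^2P|$ is at most $CP$. For large $A$, the function $Q=Ae^{At}P$ therefore satisfies
$$Q\ge2P+|u_0|,\qquad \partial_tQ\ge C_0(|\nabla Q|+|\nabla^2Q|)+|\mathcal H-\mathcal H_0|+P.$$
Put $u_+=\overline u+Q$ and $u_-=\max\{u_0,\underline u-Q\}$. Then $u_+$ is a supersolution. The function $u_-$ is a subsolution, because $\underline u-Q\ge u_0$ implies $\underline u>P$. Also $u_-(0,\cdot)=\Phi$ and $0\le u_+-u_-\le CP$.

Let $u$ be the supremum of all upper semicontinuous subsolutions that lie below $u_+$ and have initial value at most $\Phi$. Write $u^*$ and $u_*$ for its semicontinuous envelopes.

Fix $y\in\mathbb R^d$ and $\varepsilon>0$. For large $C'$ and $M$, the function
$$\Phi(y)+\varepsilon+M(|x-y|^2+C't)$$
is a supersolution on $\{|x-y|<1\}$. It exceeds $\Phi$ initially and $u_+$ on the lateral boundary. Comparison on this cylinder, together with $u\ge u_-$, gives $u^*(0,\cdot)=u_*(0,\cdot)=\Phi$.

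By Perron's method, $u^*$ is a subsolution and $u_*$ is a supersolution. Their difference is at most $CP$, so Lemma 3.2 gives $u^*=u_*$. The stated bounds follow from $u_-\le u\le u_+$. $\square$

We next construct the horn. In Lemma 4.3 and Theorem 4.4 we write $z=r+iy$.

**Lemma 4.3.** *Let $q$ be convergent. There are $r_0\ge1$ and a holomorphic function $\phi$ on $N=\{r>r_0,\ |y|<1\}$ such that*
$$r-C\le\operatorname{Re}\phi\le C+rq(r),\qquad |\phi'|\le Cr^2, \tag{4.2}$$
*and such that, with $\Theta=\operatorname{Re}e^\phi$, the set*
$$\mathcal D=\{z\in N:\ |\operatorname{Im}\phi|<\pi/2,\ \Theta>1\}$$
*is nonempty, has finite area, and lies in $\{r\ge r_0+2,\ |y|\le1/4\}$.*

**Proof.** The numbers $a_j=18\cdot2^j/q(2^j)$, $j\ge0$, are summable. For $r>0$ set
$$\omega(z)=\sum_{j\ge0}\frac{a_j2^j}{(z+2^j)^2}.$$
On the positive axis, $\omega$ decreases to zero and has integral $\sum_j a_j<\infty$. For $r\ge1$, the term with $2^j\le r<2^{j+1}$ gives $\omega(r)\ge2/q(r)$, and the first term gives $\omega(r)\ge c/r^2$.

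The ratio $\omega(z)/\omega(r)$ is a convex combination of the numbers $(1+iy/(r+2^j))^{-2}$. Thus, for large $r_0$, we have $|\omega(r)/\omega(z)-1|\le1/2$ and $\omega(r)\le1/16$ on $\overline N$.

Let $\phi$ be a primitive of $1/\omega$ that is real on the real axis. Choose its additive constant so that $\operatorname{Re}\phi<0$ for $r\le r_0+2$. Then
$$\operatorname{Re}\phi'\ge\frac1{2\omega(r)}\ge8,\qquad |\phi'|\le\frac2{\omega(r)}\le\min\{q(r),Cr^2\}.$$
Horizontal integration gives (4.2). Vertical integration gives $|\operatorname{Im}\phi|\ge|y|/(2\omega(r))$. Hence $|y|\le\pi\omega(r)<1/4$ on $\mathcal D$, and the area is finite. Finally, $\operatorname{Re}\phi>0$ on $\mathcal D$, and $\mathcal D$ contains all large real numbers. $\square$

**Theorem 4.4.** *Let $d=4$, $G=G_4$, $b=h_{ij}=0$ and $\sigma=I_4$. Let $\Phi,f,g_{ij}$ satisfy (H1) and (H2). For every convergent gauge $q$, equation (3.1) has a continuous viscosity solution $W$ such that*
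$$V\le W\le Ce_q,\qquad W(t,\cdot)\not\equiv V(t,\cdot)\quad\text{for every }t<T.$$
*Moreover $|W|\le C(1+|x|^4)+W_1$, where $\sup_t\|W_1(t,\cdot)\|_{L^p(\mathbb R^4)}<\infty$ for every $p\in[1,\infty)$.*

*In particular, $\partial_tu=G_4(\nabla^2u)$ has a nonzero nonnegative continuous solution with zero initial value.*

**Proof.** Use the objects of Lemma 4.3. Note that $\Theta=1$ on $\partial\mathcal D$.

*Step 1. A temperature in the horn.* With the notation of Theorem 2.1, set
$$Y(t,z)=\Theta(z)-1-E_z[\Theta(Z_t)-1;\,t<\tau]$$
for $t>0$ and $z\in\mathcal D$. Set $Y=0$ elsewhere on $\mathbb R\times\mathbb C$.

The process $\Theta(Z_{t\wedge\tau})-1$ is a nonnegative local martingale, hence a supermartingale. Thus $0\le Y\le\Theta-1$ on $\mathcal D$, and $Y$ is nondecreasing in $t$. The expectation is a locally bounded function given by the Dirichlet heat semigroup, so it solves the heat equation on $(0,\infty)\times\mathcal D$.

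By Fatou's lemma and Dini's theorem, $Y\to0$ locally uniformly in $\mathcal D$ as $t\downarrow0$. It follows that $Y$ is continuous on $\mathbb R\times\mathbb C$ and solves $Y_t=\frac12\Delta Y$ on $\mathbb R\times\mathcal D$. Being nonnegative and zero elsewhere, it is a subsolution on the whole space.

If $Y$ vanished identically, the integral in Theorem 2.1 with $\varphi=\Theta-1$ would be infinite. After a translation in time we may therefore assume that
$$Y(t,\cdot)\equiv0\quad\text{if and only if}\quad t\le0. \tag{4.3}$$

*Step 2. The lower barrier.* Let $F$ be a primitive of $1-4e^{-\phi}$ on $N$. By (4.2), $F'$ and $F''$ are bounded. Also
$$|F'|^2-1=8(2-\Theta)e^{-2\operatorname{Re}\phi}. \tag{4.4}$$
With $\ell=-\log|w-F(z)|^2$, define $\underline u=\min\{Y,\ell^+\}$ for $z\in\mathcal D$, and $\underline u=0$ otherwise. This function is continuous.

Put $\mathcal E(z)=\exp(C_1r^3)$. By (4.2), we can choose $C_1\ge1$ so that $|e^\phi|$ and $|(e^\phi)'|$ are at most $\mathcal E(z)$ at all points of $N$ within distance one of $z$.

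Suppose that $Y(t,z)\ge2$. Then $\Theta(z)\ge3$, and (4.4) gives $1-|F'(z)|\ge4\mathcal E(z)^{-2}$. The disc of radius $1/\mathcal E(z)$ about $z$ lies in $N$, and $\Theta\ge2$ on it. By connectedness it lies in $\mathcal D$. On this disc $0\le Y\le\mathcal E(z)$ at all times, so the interior gradient estimate for the heat equation gives $|\partial_zY(t,z)|\le C\mathcal E(z)^2$.

Thus (4.1) holds wherever $Y>8\log\mathcal E+C$, for a large constant $C$. Lemma 4.1 now gives condition (a) of Lemma 4.2 for large $K$.

*Step 3. Removing the singularity of $\ell$ where $|F'|>1$.* On $N\times\mathbb C$ set
$$k=(|F'|^2-1)^+,\qquad \eta=k^6,\qquad S=|w-F|^2+\eta,\qquad \Psi=\log(1+1/S)\in(0,\infty].$$
We claim that
$$G_4(\nabla^2\Psi)\le C\quad\text{on }\{S>0\}. \tag{4.5}$$
Since $F'$ and $F''$ are bounded, $\eta$ is a $C^2$ function with
$$|\partial\eta|^2\le Ck^4\eta,\qquad|\partial\bar\partial\eta|\le Ck^4.$$
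Fix $|\theta|\le1$ and put $a=\theta-F'$. Then $ck\le|a|\le C$, and
$$\partial S=\overline{(w-F)}\,a+\partial\eta,\qquad \partial\bar\partial S=|a|^2+\partial\bar\partial\eta.$$
Using $\eta\le S$ and Young's inequality, we obtain
$$\begin{aligned}
S^2\,\partial\bar\partial\log S&=S\,\partial\bar\partial S-|\partial S|^2\\
&\ge\eta|a|^2-S|\partial\bar\partial\eta|-2S^{1/2}|a||\partial\eta|-|\partial\eta|^2\\
&\ge\tfrac12\eta|a|^2-CSk^4\\
&\ge ck^8-CSk^4\ \ge\ -C'S^2.
\end{aligned}$$
In addition, $\partial\bar\partial\log(1+S)\le\partial\bar\partial S/(1+S)\le C$. Since $\Psi=\log(1+S)-\log S$, this proves (4.5).

*Step 4. The upper barrier.* On $\partial\mathcal D$, (4.4) gives $k\ge\mathcal E^{-2}$. Hence $\Psi\le12\log\mathcal E+1$ there, for every $w$.

Choose a smooth $\chi:\mathbb C\to[0,1]$ with bounded derivatives, equal to one on $\overline{\mathcal D}$ and supported in $\{r\ge r_0+1,\ |y|\le1/2\}$. Put
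$$\Pi=(12\log\mathcal E+2)\chi,\qquad \overline u=\min\{Y+\Pi,\Psi\}.$$
The function $\overline u$ vanishes for $z\in N\setminus\operatorname{supp}\chi$, and we extend it by zero to $z\notin N$.

At a point where $\overline u=\Psi$, we have $S>0$. A test function touching $\overline u$ from below there also touches $\Psi$ from below, so (4.5) applies. At any other point, $z\notin\partial\mathcal D$, and near that point $\overline u=Y+\Pi$ is smooth with $(\partial_t-L_\theta)\overline u=-\frac12\Delta\Pi$ for all $\theta$. This proves (b) for large $K$.

Where $k>0$ we have $Y<1$, and where $k=0$ we have $\ell^+\le\Psi\le\ell^++\log2$. In both cases $|\overline u-\underline u|\le\Pi+1$, which proves (c).

*Step 5. Conclusion.* Let $u$ be given by Lemma 4.2, and put $W(t,x)=u(T-t,x)$. Then $V\le W\le Ce_q$ by (4.2). We can take $W_1(t,\cdot)=\underline u(T-t,\cdot)$, because
$$\int_{\mathbb R^4}\underline u^{\,p}\,dx\le\operatorname{area}(\mathcal D)\int_{|w|<1}\big|\log|w|^2\big|^p\,dw<\infty.$$

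Suppose that $u(t,\cdot)\equiv u_0(t,\cdot)$ for some $t\in(0,T]$. Since $F$ grows at most linearly,
$$Y(t,z)=\underline u(t,z,F(z))\le C(1+|z|^4)\quad\text{on }\mathcal D.$$
By monotonicity the same bound holds at earlier times. Lemma 3.2, applied to the heat equation, then gives $Y=0$ on $[0,t)$. This contradicts (4.3). $\square$

If a controlled drift is allowed, it can take over the role of the constraint $|F'|\le1$. This saves one dimension.

**Theorem 4.5.** *Let $d=3$, $G=G_3$, $h_{ij}=0$ and $\sigma=I_3$, and let $U$ be the closed unit disc of $\mathbb R^2$. For every convergent gauge $q$ there is a bounded drift $b$, satisfying (H1) and (H2), with the following property. For all $\Phi,f,g_{ij}$ satisfying (H1) and (H2), equation (3.1) has a continuous viscosity solution $W\not\equiv V$ with $V\le W\le Ce_q$.*

**Proof.** Write $x=(r,w)\in\mathbb R\times\mathbb C$. Replacing $q$ by $\min\{q,1+r^2\}$, we may assume $q(r)\le1+r^2$.

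Take $Y$ from Theorem 2.2, and let $t_0$ be the last time up to which it vanishes identically. Replace $Y$ by $Y(t_0+\lambda^2t,\lambda r)$ with small $\lambda>0$. It is then defined for $t<T'+1$ and is not identically zero on $[0,T)$. By Lemma 3.2, after a change of sign if necessary, $Y$ has no polynomial upper bound on $[0,T)\times\mathbb R$.

Interior estimates bound $Y,Y_t,Y_r,Y_{rr}$ by $C\exp(C|r|^3)$ for $t\le T'$. Hence
$$k=e^{-r^4}(1-Y)^+$$
is bounded and Lipschitz, and $\eta=k^3$ is a $C^2$ function with
$$|\eta_t|+|\eta_{rr}|\le Ck,\qquad \eta_r^2\le Ck\eta.$$
For a constant $M$ to be chosen, define $b(s,x,v)=(0,Mk(T-s,r)v)$. The operator $\mathcal H_0$ is then $G_3(\nabla^2u)-Mk|\nabla_wu|$. Put
$$S=|w|+\eta,\qquad \Psi=\log\frac{1+|w|^2}{S^2},\qquad \ell=-\log|w|^2,$$
$$\underline u=\min\{Y^+,\ell^+\},\qquad \overline u=\min\{Y^++6r^4+1,\ \Psi\}.$$
We verify the conditions of Lemma 4.2 for large $K$.

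(a) Where $\underline u>P$, we have $k=0$ and $|Y_r|e^{-Y/2}\le1$. Apply Lemma 4.1 with $F=0$ and $r=\operatorname{Re}z$.

(b) For $w\ne0$ we have $4\partial\bar\partial S=|\theta|^2/|w|+\eta_{rr}$. By the Cauchy–Schwarz inequality,
$$4|\partial S|^2\le(|\theta|+|\eta_r|)^2\le S\big(|\theta|^2/|w|+Ck\big).$$
Hence $\partial\bar\partial\log S\ge-Ck/S$. Also $|\partial_t\log S|\le Ck/S$ and $|\nabla_w\log S|=1/S$. The function $\log(1+|w|^2)$ has bounded first and second derivatives. Therefore
$$\partial_t\Psi-G_3(\nabla^2\Psi)+Mk|\nabla_w\Psi|\ge(2M-C)\frac kS-C(1+M),$$
with $C$ independent of $M$. Choose $M$ with $2M\ge C$.

At a point with $w=0$ and $S>0$, the function $\Psi$ has a conical maximum in $w$, so no smooth function touches it from below. We have thus treated all points where $\overline u=\Psi$.

If $Y\le0$, then $\eta\ge e^{-3r^4}$ and $\Psi\le6r^4$. So near any point where $\overline u<\Psi$, we have $Y>0$ and $\overline u=Y+6r^4+1$. Condition (b) is clear there.

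(c) Where $k=0$, we have $\ell^+\le\Psi\le\ell^++\log2$. Where $k>0$, we have $0\le\underline u\le1$ and $-C\le\overline u\le6r^4+2$.

Lemma 4.2 gives a solution $u$ with $u_0\le u\le Ce_q$. Since $\underline u(t,r,0)=Y^+(t,r)$, it has no polynomial upper bound on $[0,T)$. So it differs from $u_0$ there. $\square$

**Remark 4.6.** Non-uniqueness persists in all higher dimensions, still with corank at most two. Replace each $\gamma$ by $\operatorname{diag}(\gamma,I)$ and use the same barriers, which do not depend on the new variables.

## 5 Uniqueness under a lower bound

We use the following condition on the kernels of the covariance matrices.

**(H5)** If $A\in\mathbb S_d$ has a positive eigenvalue and $A\gamma=0$ for some $\gamma\in\Sigma$, then $G(A)>0$.

**Remark 5.1.** Under (H5), $\Sigma$ contains an invertible matrix $\gamma_0$. Indeed, by convexity, the kernel of an element of maximal rank lies in the kernel of every element. If this kernel were nonzero, the projection onto it would violate (H5).

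Conversely, (H5) holds if $\Sigma$ contains an invertible matrix and all its elements have corank at most one. In that case any $A$ as in (H5) is nonnegative and of rank one.

**Lemma 5.2.** *Assume (H5). Let $\mathcal Z\subset\mathbb S_d$ be a compact set of matrices, each having a negative eigenvalue. There is $c_0>0$ with the following property. For every $Z\in\mathcal Z$ and $\gamma\in\Sigma$ there is a $d\times2d$ matrix $S'$ with $S'S'^T\in\Sigma$ and*
$$\operatorname{tr}[(S-S')^TZ(S-S')]\le-c_0,\qquad\text{where }S=(\gamma^{1/2},0).$$

**Proof.** For fixed $S'$, the trace is continuous in $(Z,\gamma)$. By compactness it suffices to make it negative for each pair.

Let $\Pi$ be the orthogonal projection onto $E=\ker\gamma$. We first find an invertible $\gamma_1\in\Sigma$ and a $d\times d$ matrix $N$ such that
$$\operatorname{tr}[N^TZN]<0,\qquad \Pi NN^T\Pi=\Pi\gamma_1\Pi. \tag{5.1}$$
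This is immediate if $E=\{0\}$. Otherwise choose $\xi$ with $\xi^TZ\xi<0$ and $\Pi\xi\ne0$, and put
$$M=\Pi+\frac{(\xi-\Pi\xi)(\Pi\xi)^T}{|\Pi\xi|^2}.$$
Then $M\xi=\xi$, $M\gamma=0$ and $\Pi M=\Pi$. Assumption (H5), applied to $-M^TZM$, gives $\gamma_1\in\Sigma$ with $\operatorname{tr}[M^TZM\gamma_1]<0$. Mixing in a small amount of $\gamma_0$ makes $\gamma_1$ invertible. Now $N=M\gamma_1^{1/2}$ satisfies (5.1).

For small $\varepsilon>0$ consider
$$\Gamma=(1-\varepsilon)\gamma+\varepsilon\gamma_1-(\varepsilon-\varepsilon^{3/2})NN^T.$$
Its blocks with respect to $E^\perp\oplus E$ are
$$\Gamma_{11}=\gamma|_{E^\perp}+O(\varepsilon),\qquad \Gamma_{21}=O(\varepsilon),\qquad \Gamma_{22}=\varepsilon^{3/2}\,\Pi\gamma_1|_E.$$
Thus
$$R=\begin{pmatrix}\Gamma_{11}^{1/2}&0\\ \Gamma_{21}\Gamma_{11}^{-1/2}&(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12})^{1/2}\end{pmatrix}$$
is well defined, $RR^T=\Gamma$, and $R=\gamma^{1/2}+O(\varepsilon^{3/4})$.

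Take $S'=(R,(\varepsilon-\varepsilon^{3/2})^{1/2}N)$. Then $S'S'^T=(1-\varepsilon)\gamma+\varepsilon\gamma_1\in\Sigma$. The trace equals $\varepsilon\operatorname{tr}[N^TZN]+O(\varepsilon^{3/2})$, which is negative. $\square$

The next lemma excludes the thin peaks of Section 4. Write
$$Q_r(t_1,x_1)=[(t_1-r^2)^+,t_1]\times\{|x-x_1|\le r\}.$$

**Lemma 5.3.** *Assume (H1), (H2), (H4) and (H5). There is $\delta\in(0,1)$, depending only on the data, with the following property. Let $u$ solve (3.2) with initial value $\Phi$. Let $0<t_1<T$, $0<r\le1\le R$, $|x_1|+r\le R$ and $m\in\mathbb R$. Suppose that*
$$M:=u(t_1,x_1)+m\ge R^2,\qquad 0\le u+m\le2M\ \text{ on }Q_r(t_1,x_1).$$
*Then $u(t_1,x)+m\ge M/2$ for $|x-x_1|\le\delta r$.*

**Proof.** Put $s_0=\min\{1,t_1/r^2\}$ and
$$\tilde u(s,x)=\frac{u(t_1+r^2s,x_1+rx)+m}M,\qquad -s_0\le s\le0,\quad|x|\le1.$$
Then $0\le\tilde u\le2$. The function $\tilde u$ solves an equation of the form (3.2) with coefficients $\sigma$, $rb$, $rh_{ij}$, $r^2f/M$ and $r^2g_{ij}/M$. These are bounded in terms of the data, and $\sigma$ is still $L$-Lipschitz. If $s_0<1$, then $\tilde u(-s_0,\cdot)$ is $3L$-Lipschitz.

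We claim that, for a large $\Lambda$ depending only on the data,
$$\tilde u(s,x)-\tilde u(s,y)-\Lambda|x-y|^{1/2}-2(|x|^2+|y|^2+s^2)\le0. \tag{5.2}$$
Suppose not. After subtracting $\varepsilon/|s|$ with small $\varepsilon>0$, the left side has a positive maximum. At a maximum point we have $-s_0<s<0$ and $|x|,|y|<1$, and $\rho=|x-y|$ satisfies $0<\rho\le4/\Lambda^2$.

Put $e=(x-y)/\rho$ and $Z_e=I-\frac32ee^T$. The theorem on sums gives a limiting superjet $(a,p,X)$ of $\tilde u$ at $(s,x)$ and a limiting subjet $(a',p',X')$ at $(s,y)$ such that
$$a-a'\ge-4,\qquad |p|,|p'|\le\Lambda\rho^{-1/2}+4,$$
$$\begin{pmatrix}X&0\\0&-X'\end{pmatrix}\le\frac\Lambda{2\rho^{3/2}}\begin{pmatrix}Z_e&-Z_e\\-Z_e&Z_e\end{pmatrix}+5I.$$

Fix $v\in U$ and $\gamma\in\Sigma$, and let $\sigma_x,\sigma_y$ be the values of $\sigma$ at the two points. By (H4), $\sigma_x^TZ_e\sigma_x$ belongs to a fixed compact set of matrices with a negative eigenvalue. Take $S,S'$ from Lemma 5.2 for this matrix, and put $\gamma'=S'S'^T$.

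Test the matrix inequality on the columns of $\binom{\sigma_xS}{\sigma_yS'}$. Since $|\sigma_x-\sigma_y|\le L\rho$, we get
$$\operatorname{tr}[\sigma_x^TX\sigma_x\gamma]-\operatorname{tr}[\sigma_y^TX'\sigma_y\gamma']\le\frac\Lambda{2\rho^{3/2}}(-c_0+C\rho)+C.$$
All lower order terms of the equation are bounded by $C(1+\Lambda\rho^{-1/2})$. Taking the supremum over $\gamma$ and the infimum over $v$, the viscosity inequalities give
$$-4\le a-a'\le\Lambda\rho^{-3/2}(-c_0/4+C\rho)+C.$$
Since $\rho\le4/\Lambda^2$, this is impossible for large $\Lambda$. So (5.2) holds, and taking $s=0$, $x=0$ proves the lemma. $\square$

**Theorem 5.4.** *Assume (H1), (H2), (H4) and (H5), and let $q$ be a divergent gauge. Then (3.1) has at most one continuous viscosity solution satisfying $W\ge-Ce_q$ for some $C$. If (H3) also holds, this solution exists and equals $V$.*

**Proof.** Let $u$ be the time reversal of such a solution, and fix $\tau\in(0,T)$. We derive an upper bound for $u$ on $[0,T-\tau]$. Throughout, $R$ is sufficiently large in terms of $\tau$ and the data. Take $m=C\exp(3Rq(3R))$, so that $u+m\ge0$ for $|x|\le3R$.

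*Step 1. A barrier.* The matrices $\frac12\sigma\gamma_0\sigma^T$ have eigenvalues in a fixed interval $[\lambda,1/\lambda]$ with $\lambda>0$. For a constant $C_2$ depending only on the data, $\hat u=u+m+C_2R^2t$ is therefore a nonnegative supersolution of
$$\partial_t\hat u=\inf_{\lambda I\le a\le I/\lambda}\operatorname{tr}[a\nabla^2\hat u]-C_2|\nabla\hat u|\qquad\text{for }|x|<3R. \tag{5.3}$$
Let $\Gamma(s,y)=s^{-\beta}\exp(-A|y|^2/s)$ with $A=1/(2\lambda)$. For $0<s\le T+1$ and every $a$ as in (5.3),
$$\begin{aligned}
\frac s\Gamma\big(\partial_s\Gamma-\operatorname{tr}[a\nabla^2\Gamma]+C_2|\nabla\Gamma|\big)
&\le-\beta-\frac{A|y|^2}s+\frac{2Ad}\lambda+2AC_2|y|\\
&\le-\beta+\frac{2Ad}\lambda+AC_2^2(T+1).
\end{aligned}$$
Fix $\beta$ so large that this is negative. Then $\Gamma$ is a strict subsolution of (5.3).

*Step 2. Selecting a point.* Suppose that $u>e^{R^2}$ at a point with $t\le T-\tau$ and $|x|\le R-1$. Let $M_0$ be the value of $u+m$ there.

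At the current point, let $M$ be the value of $u+m$ and put $r=M^{-1/(8\beta)}$. If $u+m>2M$ somewhere in the corresponding cylinder $Q_r$, move to such a point and repeat. The radii sum to at most $Ce^{-R^2/(8\beta)}<1$. All cylinders therefore stay in $\{|x|\le R\}$, and the procedure stops because $u$ is continuous.

The final point $(t_1,x_1)$ has $M\ge M_0$ and $t_1\le T-\tau$. Also $t_1>0$, because $\Phi$ has quadratic growth. Lemma 5.3 gives $\hat u(t_1,x)\ge M/2$ for $|x-x_1|\le\delta r$.

*Step 3. Propagation to the origin.* Put $\psi(t,x)=\Gamma(t-t_1+r^4,x-x_1)$ and
$$\varepsilon=\tfrac12\psi(T,0)\ge c\,e^{-AR^2/\tau}.$$
At time $t_1$ we have $\psi\le r^{-4\beta}$ everywhere. If moreover $|x-x_1|\ge\delta r$, then
$$\psi(t_1,x)\le r^{-4\beta}\exp(-A\delta^2r^{-2})\le\varepsilon,$$
because $r\le e^{-R^2/(8\beta)}$. For $|x|=3R$, the function $\psi(\cdot,x)$ increases on $[t_1,T]$, so
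$$\psi(t,x)\le\psi(T,x)\le e^{-3AR^2/(T+1)}\psi(T,0)\le\varepsilon.$$
Hence $\frac12Mr^{4\beta}(\psi-\varepsilon)\le\hat u$ on the parabolic boundary of $[t_1,T]\times\{|x|\le3R\}$, and therefore throughout this cylinder. Since $Mr^{4\beta}=M^{1/2}$, evaluation at $(T,0)$ gives
$$M_0\le M\le C\big(|u(T,0)|+m+R^2\big)^2e^{2AR^2/\tau}.$$

*Step 4. Conclusion.* Taking $R=2|x|$ for large $|x|$, we obtain $|u|\le Ce_{\tilde q}$ on $[0,T-\tau]\times\mathbb R^d$, where
$$\tilde q(r)=C_\tau\big(q(6r)+r\big).$$
This gauge is divergent, because $\sum_j\min\{1,2^j/q(2^j)\}=\infty$. By Lemma 3.2, any two solutions with the stated lower bound agree on $[0,T-\tau)$. Let $\tau\downarrow0$ and use continuity. The last assertion follows from Theorem 3.1. $\square$

**Corollary 5.5.** *Consider the problems satisfying (H1)–(H4) for which $\Sigma$ contains an invertible matrix, and the assertion that $V$ is the only viscosity solution of (3.1) bounded below by a polynomial.*

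*(i) The assertion holds for all such problems with covariance matrices of corank at most $k$ if and only if $k\le1$.*

*(ii) It holds for all such problems in a given dimension $d\ge2$ if and only if $d=2$.*

**Proof.** When $d=2$, (H3) forces corank at most one. Sufficiency in both parts follows from Remark 5.1 and Theorem 5.4. Necessity follows from Theorem 4.5 and Remark 4.6. $\square$

**Remark 5.6.** These thresholds concern the whole class of equations; we do not claim that (H5) is necessary for each individual $G$. We also leave open whether the $G$-heat equation itself, without drift, has a counterexample in dimension three.
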